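# Matrix Recovery from Permutations Beyond the Generic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic matrix of bounded rank is determined by its unordered entries, up to reordering rows and columns and transposing. We compute the dimension of the set of matrices for which this fails. Among the $m\times n$ matrices of rank at most $r<m\le n$, its codimension is the smallest of $m-r$, $\lceil m/2\rceil$ and, if $m<n$, $r(n-m)$. We also solve the corresponding problem for permutations that act within columns.

**Index Terms.** Unlabeled Sensing, Unlabeled Principal Component Analysis, Determinantal Varieties, Rank Preservers

## 1 Introduction

In [1] Unnikrishnan, Haghighatshoar and Vetterli asked when a vector in a known linear subspace can be recovered from its unordered entries. They showed that if the subspace is generic and its dimension is at most half the number of entries, then *every* vector in it can be recovered. Dokmanić [2] and Peng and Tsakiris [3], among others, extended this theory of *unlabeled sensing* to more general linear maps.

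Yao, Peng and Tsakiris [4], motivated by record linkage and data anonymization, replaced the subspace by the variety of matrices of bounded rank and allowed each column to be permuted. Tsakiris [5] then allowed all entries to be permuted at once. Both papers prove unique recovery for a *generic* matrix, that is, outside some proper subvariety. So they give no guarantee for data that satisfy even one further polynomial equation, such as centered data or data with one prescribed entry.

This article asks how large the set of unrecoverable matrices really is. The results of [4], [5] show that its codimension is at least one. We determine the codimension for all sizes and ranks. For $n\times n$ matrices of rank $r\le n/2$ it is $\lceil n/2\rceil$, whatever the rank. For nearly square matrices it can be much smaller, and appending a single column lowers it to $r$. Three explicit constructions give the upper bounds. The main work is to prove that no other coincidence among the entries is cheaper.

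The question is related to the classification of linear maps that preserve rank. That subject includes the theorems of Dieudonné [6] and of Marcus and Moyls [7], and is still active [8]. Closest in spirit is the work of de Seguins Pazzis [9], who classified the preservers of invertibility on a *linear* subspace of $n\times n$ matrices of codimension less than $n-1$. Our maps are only permutations, but we assume that they preserve rank only on an arbitrary subvariety, of small codimension, of a determinantal variety.

We borrow three ideas. Lowering the rank by passing to singular points is a familiar device in preserver problems. Counting the cycles of a permutation is standard in unlabeled sensing [1], [2], [3]. The use of vertices of Minkowski sums in factorization problems goes back to Ostrowski [10].

§2 recalls the known recovery theorems, §3 states our results, and §4 proves them. Appendix A collects the algebraic geometry that is used.

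## 2 Preliminaries

### 2.1 Unlabeled Sensing

When no entries are missing, the basic theorem is the following.

**Theorem A** ([1]). *Let $U\subset\mathbb R^m$ be a generic subspace of dimension $r\le m/2$. If two vectors of $U$ are permutations of each other, then they are equal.*

### 2.2 Permuted Matrices

Let $\mathcal M_r$ be the variety of $m\times n$ matrices of rank at most $r$, where $1\le r<\min\{m,n\}$. It is irreducible of dimension
$$d_r=r(m+n-r).$$
We work over $\mathbb C$ unless stated otherwise. The letter $\pi$ denotes a permutation of the $mn$ positions, and $\Pi$, with or without a subscript, denotes a permutation matrix. We call $\pi$ *column-wise* if it maps each column to itself.

**Theorem B** ([4]). *If $X\in\mathcal M_r$ is generic, $\pi$ is column-wise and $\operatorname{rank}\pi(X)\le r$, then $\pi(X)=\Pi X$ for some $\Pi$.*

Call $Y$ *equivalent* to $X$ if $Y=\Pi_1X\Pi_2$, or if $m=n$ and $Y=\Pi_1X^\top\Pi_2$. Equivalent matrices have the same rank and the same entries, so recovery up to equivalence is the most one can ask for.

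**Theorem C** ([5]). *If $X\in\mathcal M_r$ is generic and $\operatorname{rank}\pi(X)\le r$, then $\pi(X)$ is equivalent to $X$.*

The proof in [5] discards every matrix whose rank is preserved by some unexpected permutation. The discarded set has codimension one, since it contains the hypersurface $x_{11}=x_{12}$. But exchanging two equal entries does not change the matrix, and so does not obstruct recovery. The next section isolates the true failures.

## 3 The Ambiguous Matrices

### 3.1 Arbitrary Permutations

In this subsection we assume, without loss of generality, that $m\le n$.

**Definition 1** (ambiguous matrix). A matrix $X\in\mathcal M_r$ is *ambiguous* if there is a $\pi$ such that $\pi(X)$ has rank at most $r$ and is not equivalent to $X$. We write $\mathcal A_r$ for the constructible set of ambiguous matrices.

#### 3.1.1 Three Sources of Ambiguity

**(a) Exchanging two entries.** Suppose that the column space of $X$ contains $e_1-e_2$. Exchanging the first two entries of the first column keeps that column in the column space. This situation has codimension $m-r$.

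**(b) Negating a column.** Suppose that the first column of $X$ has the form $(a,-a)$, or $(a,-a,0)$ if $m$ is odd, for a vector $a$ of length $\lfloor m/2\rfloor$. Negating this column only permutes its entries. This situation has codimension $\lceil m/2\rceil$.

**(c) Transposing a square block.** Suppose that $m<n$ and $X=[X_0\ \ 0]$ with $X_0$ of size $m\times m$. Then $[X_0^\top\ \ 0]$ has the same entries and the same rank. This situation has codimension $r(n-m)$.

Our first result says that the largest of these three families has the dimension of all of $\mathcal A_r$.

**Theorem 1.** *For $1\le r<m\le n$, the codimension of $\mathcal A_r$ in $\mathcal M_r$ is*
$$
c^*=\begin{cases}\min\{m-r,\ \lceil m/2\rceil\}, & m=n,\\[2pt] \min\{m-r,\ \lceil m/2\rceil,\ r(n-m)\}, & m<n.\end{cases}
$$
*The same formula holds for real matrices.*

For example, in rank $5$ the codimension is $50$ for $100\times100$ matrices, $5$ for $100\times101$ matrices, and $50$ again for $100\times110$ matrices.

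#### 3.1.2 Recovery on Subvarieties

The lower bound in Theorem 1 comes from a description of the permutations that preserve rank on a large subvariety.

**Theorem 2.** *Let $\mathcal Z\subset\mathcal M_r$ be an irreducible subvariety of codimension $c<\min\{m-r,\ m/2\}$. Suppose that $\operatorname{rank}\pi(X)\le r$ for all $X\in\mathcal Z$. Then there are permutation matrices $\Pi_1,\Pi_2$ such that one of the following holds for all $X\in\mathcal Z$:*

*(i) $\pi(X)=\Pi_1X\Pi_2$;*

*(ii) $X=[X_0\ \ 0]\,\Pi_1$ and $\pi(X)=[X_0^\top\ \ 0]\,\Pi_2$, for an $m\times m$ matrix $X_0$ depending on $X$.*

When $m=n$, the zero block is absent and (ii) is an equivalence. The case $c=0$ gives Theorem C, which our proof does not use. For $c>0$ the theorem describes the matrix $\pi(X)$ and not the permutation $\pi$, which may move equal entries in many ways.

By Theorem 1, recovery survives *any* system of fewer than $c^*$ polynomial constraints: a generic point of each irreducible component of the constrained set is not ambiguous. The constraints themselves need not be generic. For instance, the $n\times n$ matrices of rank at most $r$ with zero row and column sums have codimension $2r$. Hence a generic doubly centered matrix is determined by its unordered entries, up to equivalence, whenever $n>4r$.

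### 3.2 Column-wise Permutations

The same method makes Theorem B quantitative. Here we do not assume that $m\le n$.

**Theorem 3.** *Consider the matrices $X\in\mathcal M_r$ for which some column-wise $\pi$ gives a matrix $\pi(X)$ that has rank at most $r$ and is not a row permutation of $X$. Over $\mathbb C$ or $\mathbb R$, this set has codimension $\lceil m/2\rceil$ if $r=1$, and*
$$\min\{m-r,\ n-r,\ \lceil m/2\rceil\}\quad\text{if } r\ge2.$$

We leave open the corresponding question for the ladder matrices of [5].

## 4 Proofs

We first deduce Theorem 1 from Theorem 2. The proof of Theorem 2 has four steps. We show that it suffices to recover the column space, we settle rank one, we degenerate from rank $r$ to rank one, and we lift the conclusion back to rank $r$. Theorem 3 reuses parts of this argument.

### 4.1 Proof of Theorem 1

Let $\mathcal Z$ be an irreducible component of some $\mathcal M_r\cap\pi^{-1}(\mathcal M_r)$, of codimension less than $c^*$. Theorem 2 applies to it. If $m<n$, case (ii) is impossible, because it forces codimension at least $r(n-m)$. So $\pi(X)$ is equivalent to $X$ throughout $\mathcal Z$. Thus $\mathcal A_r$ lies in a finite union of components of codimension at least $c^*$.

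For the opposite inequality we examine the families of §3.1.1, each of which is irreducible.

- In (a), we choose a column space through $e_1-e_2$ and then $n$ columns in it. The dimension is $(r-1)(m-r)+rn=d_r-(m-r)$.
- In (b), we choose the first column, a column space through it, and the other columns. The dimension is $\lfloor m/2\rfloor+(r-1)(m-r)+r(n-1)=d_r-\lceil m/2\rceil$.
- In (c), the dimension is $r(2m-r)=d_r-r(n-m)$.

It remains to see that a generic member of each family is ambiguous. Let $f(X)$ be the sum of the squares of all row sums and all column sums of $X$. Equivalent matrices have the same value of $f$. If the first column $x$ is replaced by a rearrangement $y$, then $f$ changes by $2(y-x)^\top s$, where $s$ is the sum of the other columns. Families (a) and (b) contain matrices whose columns all equal a real vector $x$ with $y\ne x$. There the change is $-(n-1)\|y-x\|^2\neq0$, so it is non-zero generically.

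In (c) we have $m<n$, so equivalence preserves the sum of the squares of the row sums. If $X_0$ has one column of ones and is otherwise zero, this sum is $m$ for $X_0$ and $m^2$ for $X_0^\top$. So the two sums differ generically.

Finally, the dimension of the real points of a variety is at most its complex dimension. Equality holds for $\mathcal M_r$ and for the three families, since they are parametrized by real polynomials. This proves the real statement. ∎

### 4.2 Proof of Theorem 2

We use matrices over a large algebraically closed field $\Omega\supset\mathbb C$, and the notation $\operatorname{td}$ for transcendence degree (Appendix A). Orthogonality refers to the bilinear form $x^\top y$. For a subspace $U\subset\Omega^m$, we write $U^{\oplus n}$ for the space of matrices with $n$ columns, all in $U$. Throughout,
$$0\le c<\min\{m-r,\ m/2\}.\tag{1}$$

**Definition 2.** An $m\times n$ matrix $X$ over $\Omega$ is *$(r,c)$-generic* if $\operatorname{rank}X\le r$ and $\operatorname{td}(X)\ge d_r-c$. We say that $\pi$ is *standard at $X$* if (i) or (ii) of Theorem 2 holds at $X$ for some $\Pi_1,\Pi_2$.

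For fixed $\Pi_1,\Pi_2$, conditions (i) and (ii) are linear equations over $\mathbb C$. If one of them holds at a generic point of $\mathcal Z$, it holds on all of $\mathcal Z$. So we must prove:

> If $X$ is $(r,c)$-generic and $\operatorname{rank}\pi(X)\le r$, then $\pi$ is standard at $X$.

An $(r,c)$-generic $X$ has rank exactly $r$, because $d_r-d_{r-1}=m+n-2r+1>c$. The same holds for $\pi(X)$, if its rank is at most $r$. We always write $U$ for the column space of $X$. Taking the columns of $A$ to be a basis of $U$ that is generic over $X$, we obtain a factorization
$$X=AB^\top,\qquad \operatorname{td}(A,B)=\operatorname{td}(X)+r^2\ge r(m+n)-c.\tag{2}$$

#### 4.2.1 The Column Space Suffices

**Lemma 1.** *Let $X$ be $(r,c)$-generic, let $J\subset[n]$, and let $0\ne y\in U$. Suppose that every entry of $y$ occurs in a column of $X$ indexed by $J$. Then $y$ equals one of these columns.*

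*Proof.* Let $a_i,b_j\in\Omega^r$ be the rows of $A,B$ in (2), and write $y=Aw$ with $w\neq0$. Suppose that $w\ne b_j$ for all $j\in J$. There are maps $\sigma:[m]\to[m]$ and $\tau:[m]\to J$ with
$$w^\top a_i=b_{\tau(i)}^\top a_{\sigma(i)},\qquad i\in[m].$$
View these as $m$ linear equations in $A$, with coefficients in $\mathbb C(B,w)$, and let $m-\ell$ be their rank. By (2),
$$r(m+n)-c\le rn+\operatorname{td}(w/B)+rm-(m-\ell),$$
that is,
$$c\ge m-\ell-\operatorname{td}(w/B).\tag{3}$$
If $\ell=0$, this gives $c\ge m-r$, contradicting (1).

Suppose that $\ell>0$. A linear dependence $(\lambda_i)$ among the equations satisfies
$$\lambda_kw=\sum_{\sigma(i)=k}\lambda_ib_{\tau(i)},\qquad k\in[m].$$
Its support $S$ therefore satisfies $S\subset\sigma(S)$. So $S$ is a union of cycles of $\sigma$, and $\lambda_{\sigma(i)}w=\lambda_ib_{\tau(i)}$ for $i\in S$. Thus the space of dependences is a direct sum over the cycles, and each cycle contributes at most one dimension. A fixed point contributes nothing, since $w\ne b_{\tau(i)}$. Hence $\ell\le m/2$.

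Now take a cycle that contributes, say of length $t$, and multiply the relations $\lambda_{\sigma(i)}w=\lambda_ib_{\tau(i)}$ around it, coordinate by coordinate. The $\lambda_i$ cancel, so the $t$-th power of each coordinate of $w$ lies in $\mathbb C(B)$. Hence $\operatorname{td}(w/B)=0$, and (3) gives $c\ge m/2$. This again contradicts (1). ∎

Call two subspaces, possibly of different coordinate spaces, *similar* if they become equal after we delete their identically zero coordinates and reorder the remaining ones.

**Lemma 2.** *Let $X$ be $(r,c)$-generic. If the column space of $\pi(X)$ or of $\pi(X)^\top$ is similar to $U$, then $\pi$ is standard at $X$.*

*Proof.* In the first case, a row permutation $Y$ of $\pi(X)$ has column space $U$. Remove equal columns from $X$ and $Y$, in pairs, for as long as possible. The remaining matrices have the same entries and no common column. If they are not empty, they cannot both be zero, so the remainder of $Y$ has a non-zero column. This contradicts Lemma 1. Hence $Y$ is a column permutation of $X$, which is (i).

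In the second case, $\pi(X)$ has at most $m$ non-zero columns. We can write $\pi(X)=[X_0^\top\ \ 0]\,\Pi_2$, where $X_0$ is an $m\times m$ matrix with column space $U$. The matrix $[X_0\ \ 0]$ has the same entries and the same column space as $X$. By the previous paragraph it is a column permutation of $X$, which is (ii). ∎

#### 4.2.2 Rank One

For $u\in\Omega^m$, let $K$ be the algebraic closure of $\mathbb C(u)$ in $\Omega$. The group $\Gamma_u=\Omega^*/K^*$ is divisible and torsion-free, so we regard it as a $\mathbb Q$-vector space and write it additively. The *class* of a non-zero scalar is its image in $\Gamma_u$. Scalars that are algebraically independent over $K$ have linearly independent classes.

**Lemma 3.** *If $X$ is $(1,c)$-generic and $\pi(X)$ has rank one, then $\pi$ is standard at $X$.*

*Proof.* Write $X=uv^\top$ as in (2), and $\pi(X)=u'v'^\top$. Put
$$\operatorname{td}(u)=m-c_1,\qquad \operatorname{td}(v/u)=n-c_2.$$
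Then $c_1,c_2\ge0$ and $2(c_1+c_2)\le m-1$.

Let $S,S_1,S_2\subset\Gamma_u$ be the sets of classes of the non-zero entries of $v,u',v'$. The classes of the non-zero entries of $X$ also form the set $S$, so $S=S_1+S_2$. The affine span of $S$ has dimension $D\ge n-c_2-1$. Hence the convex hull of $S$ has at least $n-c_2>n/2$ vertices, and some vertex $s$ is the class of exactly one entry $v_j$.

A vertex of a Minkowski sum has a unique decomposition $s=s_1+s_2$ with $s_1\in S_1$ and $s_2\in S_2$. Let $I$ index the entries of $u'$ of class $s_1$, and let $J$ index the entries of $v'$ of class $s_2$. Then the non-zero entries of the $j$-th column of $X$ are exactly the entries of the submatrix $\pi(X)_{I,J}$, with multiplicities.

We claim that $S_1$ or $S_2$ is a single point. Suppose not. We first show that $\#S\ge2D$, which is clear if $D\le1$. If $D\ge2$, the span of $S_1-s_1$ and $S_2-s_2$ has a basis with $D_1\ge1$ vectors from the first set and $D_2\ge1$ from the second. This produces $(D_1+1)(D_2+1)\ge2D$ distinct elements of $S$.

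It follows that $n\ge2(n-c_2-1)$, that is, $2c_2\ge n-2$. Together with $2(c_1+c_2)\le m-1$ and $m\le n$, this forces $c_1=0$ and $n\le m+1$.

So the entries of $u$ are algebraically independent, and $\#I\cdot\#J=m$. A vanishing $2\times2$ minor of $\pi(X)_{I,J}$ would be an algebraic relation among them. Thus $\#I=1$ or $\#J=1$. Since $\#S_1\ge2$, we have $\#I<m$, and so $\#J=m$. Since $\#S_2\ge2$ and $n\le m+1$, we get $S_2=\{s_2,s_2'\}$, where $s_2'$ is the class of exactly one entry of $v'$.

Choose a linear functional that is injective on $S_1$ and is larger at $s_2'$ than at $s_2$. Its maximizer on $S$ decomposes uniquely, as $s_1'+s_2'$. This class occurs in $\pi(X)$ as often as $s_1'$ occurs in $u'$, hence fewer than $m$ times. But every class in $S$ occurs at least $m$ times in $X$. This contradiction proves the claim.

After transposing $\pi(X)$ if necessary and rescaling its factors, we may therefore assume that $u'$ has entries in $K$. Then $S_2=S$, and $v'$ has at most $n$ entries. Let $k,k'$ be the numbers of non-zero entries of $u,u'$. Let $\mu(s),\mu'(s)$ be the numbers of entries of $v,v'$ of class $s$. Counting the entries of class $s$ in the two matrices gives
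$$k\,\mu(s)=k'\mu'(s),\qquad s\in S.$$
Since $\#S>n/2$, both $\mu$ and $\mu'$ have minimum value $1$. Hence $k=k'$ and $\mu=\mu'$. A class with $\mu(s)=1$ now gives a column of $uv^\top$ and a column of $u'v'^\top$ with the same non-zero entries. So the two column spaces are similar, and Lemma 2 applies. ∎

#### 4.2.3 Lowering the Rank

**Lemma 4.** *Let $r\ge2$, let $X$ be $(r,c)$-generic with $\operatorname{rank}\pi(X)\le r$, and let $H$ be a hyperplane of $U$ that is generic over $X$. Then there is an $(r-1,c)$-generic matrix $X'$ with column space $H$ such that $\operatorname{rank}\pi(X')\le r-1$.*

*Proof.* Multiplying $X$ by a scalar transcendental over $\mathbb C(X,H)$ preserves the hypotheses. So we may assume that the locus $\mathcal F\subset U^{\oplus n}$ of $X$ over $U$ is a cone. Write
$$\operatorname{td}(U)=r(m-r)-c_1,\qquad \dim\mathcal F=rn-c_2,$$
where $c_1,c_2\ge0$ and $c_1+c_2\le c$.

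The subspace $H^{\oplus n}$ has codimension $n$ in $U^{\oplus n}$ and meets $\mathcal F$ at the origin. So $\mathcal F\cap H^{\oplus n}$ has a component of dimension at least $(r-1)n-c_2$. Let $X'$ be a generic point of this component over $(U,H)$. The matrices of rank less than $r-1$ have codimension $n-r+2>c$ in $H^{\oplus n}$, so $X'$ has column space $H$. Moreover,
$$\operatorname{td}(H)=\operatorname{td}(U)+\operatorname{td}(H/U)-\operatorname{td}(U/H)\ge(r-1)(m-r+1)-c_1,$$
because $\operatorname{td}(H/U)=r-1$ and $\operatorname{td}(U/H)\le m-r$. Adding $\operatorname{td}(X'/H)\ge(r-1)n-c_2$ shows that $X'$ is $(r-1,c)$-generic.

Let $\mathcal Z$ be the locus of $X$ over $\mathbb C$. It contains $\mathcal F$, hence $X'$, and it lies in $\mathcal M_r\cap\pi^{-1}(\mathcal M_r)$. Suppose that $\pi(X')$ has rank $r$. Then $\pi^{-1}(\mathcal M_r)$ is smooth at $X'$. So the tangent cone $\mathcal T$ of $\mathcal Z$ at $X'$, which has dimension at least $d_r-c$, lies in a linear space $T$ of dimension $d_r$.

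Put $p=m-r+1$ and $q=n-r+1$, so that $c+2\le p\le q$. For a matrix $E$, let $\bar E$ be the induced map $\ker X'\to\Omega^m/H$, viewed as a $p\times q$ matrix. By Proposition A3, $\operatorname{rank}\bar E\le1$ for all $E\in\mathcal T$.

The kernel $T_0$ of $E\mapsto\bar E$ has dimension $d_{r-1}=d_r-(p+q-1)$. Write $\dim(T\cap T_0)=d_{r-1}-c_0$, with $c_0\ge0$. The image $\bar T$ of $T$ then satisfies
$$\dim\bar T=p+q-1+c_0.\tag{4}$$
The image of $\mathcal T$ has dimension at least $p+q-1-(c-c_0)>0$. So the pairs $(x,y)\in\Omega^p\times\Omega^q$ with $xy^\top\in\bar T$ form a variety of dimension at least $p+q-(c-c_0)$.

We can therefore delete $i$ coordinates of $x$ and $j$ coordinates of $y$, with $i+j\le c-c_0$, so that this variety projects dominantly onto the remaining coordinates. Matrices of rank one span all matrices, so $\bar T$ projects onto the space of $(p-i)\times(q-j)$ matrices. Hence
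$$\dim\bar T\ge(p-i)(q-j)\ge(p-i-j)\,q\ge(2+c_0)\,q\ge p+q+c_0,$$
contradicting (4). ∎

**Lemma 5.** *Let $X$ be $(r,c)$-generic with $\operatorname{rank}\pi(X)\le r$. There is a $(1,c)$-generic matrix $X_1=uv^\top$ such that $\pi(X_1)$ has rank one, $u\in U$, and $u$ lies in no proper subspace of $U$ defined over $\mathbb C(X)$.*

*Proof.* Apply Lemma 4 a total of $r-1$ times, choosing each hyperplane generic over all previous data. Condition (1) remains true as $r$ decreases. This gives column spaces $U=H_r\supset\dots\supset H_1=\Omega u$.

Let $U_0\subsetneq U$ be defined over $\mathbb C(X)$. If $s\ge2$ and $H_s\not\subset U_0$, then $H_{s-1}\not\subset U_0$, since otherwise the generic hyperplane $H_{s-1}$ would equal $H_s\cap U_0$. By induction, $u\notin U_0$. ∎

#### 4.2.4 Returning to Rank $r$

Let $X$ be $(r,c)$-generic with $\operatorname{rank}\pi(X)\le r$. Take $X_1=uv^\top$ from Lemma 5, factored as in (2). By Lemma 3, $\pi$ is standard at $X_1$, and we use this to normalize $\pi$.

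- In case (i), put $\varphi(W)=\Pi_1^{-1}\pi(W)\Pi_2^{-1}$.
- In case (ii), first reorder the columns of $X$ and $X_1$ simultaneously, adjusting $\pi$, so that $\Pi_1$ is the identity. Then put $\varphi(W)=(\pi(W)\Pi_2^{-1})^\top$.

In either case $\varphi$ rearranges an $m\times n$ matrix into an $m'\times n'$ matrix, where $\{m',n'\}=\{m,n\}$. The matrices $\varphi(X_1)$ and $X_1$ have the same non-zero entries in the same positions. We embed $\Omega^m$ in $\Omega^{m'}$ by appending zeros. By Lemma 2, it suffices to prove that the column space $U'$ of $\varphi(X)$ equals $U$.

Let $I$ and $J$ be the supports of $u$ and $v$. By Lemma 5, all vectors of $U$ are supported in $I$. Partition $J$ into *groups* according to the class of $v_j$ in $\Gamma_u$. The number $g$ of groups satisfies
$$g\ge\operatorname{td}(v/u)\ge n-c+\big(m-\operatorname{td}(u)\big)\ge n-c.\tag{5}$$
Since $\varphi$ preserves the values, and hence the classes, of the non-zero entries of $X_1$, it permutes the positions in $I\times C$ for each group $C$. It also fixes the block $uv_C^\top$.

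Let $\gamma\in\Omega^{m'}$ be a vector orthogonal to $U'$, generic over $(X,u,v)$. Consider the linear map
$$\Theta:U^{\oplus n}\to\Omega^{n'},\qquad W\mapsto\varphi(W)^\top\gamma,$$
and let $\theta$ be its rank. A vector $w$ is orthogonal to the image of $\Theta$ exactly when all columns of $\varphi^{-1}(\gamma w^\top)$ are orthogonal to $U$. Define $\varepsilon\ge0$ by
$$\operatorname{td}(U,\gamma)=r(m-r)+m'-\varepsilon.$$

**Lemma 6.** *We have*
$$\theta\le r+c-\varepsilon.\tag{6}$$
*Moreover, if $w$ is a vector such that $\rho$ linearly independent vectors of $\mathbb C(\gamma,w)^m$ are orthogonal to $U$, then*
$$\operatorname{td}(w/U,\gamma)\le\operatorname{td}(\gamma,w)-m'-r\rho+\varepsilon.\tag{7}$$

*Proof.* The matrix $X$ lies in $\ker\Theta$, which is defined over $\mathbb C(U,\gamma)$ and has dimension $rn-\theta$. Hence
$$d_r-c+(m'-r)\le\operatorname{td}(X,\gamma)\le\operatorname{td}(U,\gamma)+rn-\theta=d_r+m'-\varepsilon-\theta,$$
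which is (6).

For (7), note that $U$ lies in a space of dimension $m-\rho$ defined over $\mathbb C(\gamma,w)$. So $\operatorname{td}(U/\gamma,w)\le r(m-r-\rho)$. Substitute this into
$$\operatorname{td}(w/U,\gamma)=\operatorname{td}(\gamma,w)+\operatorname{td}(U/\gamma,w)-\operatorname{td}(U,\gamma).\qquad∎$$

**Lemma 7.** $\gamma^\top u=0$.

*Proof.* Suppose that $\gamma^\top u\neq0$. The map $\Theta$ sends the matrices supported on the columns of a group $C$ into $\Omega^C$. Let $\theta_C$ be the rank of this restriction. Since $\Theta(uv_C^\top)=(\gamma^\top u)v_C\ne0$, we have
$$\theta_C\ge1\ \text{ for all } C,\qquad \theta\ge\sum_C\theta_C.\tag{8}$$

*Case 1: $\theta_C=\#C$ for every group $C$.* Then the image of $\Theta$ contains $\Omega^J$. Its orthogonal complement consists of vectors that vanish on $J$, and it is non-zero because $\theta\le r+c<m\le n'$. Let $w$ be a generic vector of this complement over $(U,\gamma)$. The non-zero matrix $\varphi^{-1}(\gamma w^\top)$ has columns orthogonal to $U$, so (7) applies with $\rho=1$. Since $\operatorname{td}(\gamma,w)\le m'+n'-\#J$, we get
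$$n'-\theta\le n'-\#J-r+\varepsilon.$$
With (6), this gives $\#J\le c$. But $\#J\ge g\ge n-c>c$ by (5) and (1), a contradiction.

*Case 2: $\theta_C<\#C$ for some group $C$.* Then $\#C\ge2$ by (8). Let $w\in\Omega^C$ be generic over $(U,\gamma)$ among the vectors orthogonal to the image of the restricted map. Consider the $I\times C$ matrix
$$N=\varphi^{-1}(\gamma_Iw^\top).$$
Its columns are orthogonal to $U$. Its rank $\rho$ is at least one, because $\gamma_I\ne0$ and $w\neq0$. By (7),
$$\#C-\theta_C\le\operatorname{td}(\gamma,w)-m'-r\rho+\varepsilon\le\#C-r+\varepsilon.\tag{9}$$
So $\theta_C\ge r-\varepsilon$. Using (6), (8), (5) and $n\ge2c+1$, in this order, we obtain
$$r+c-\varepsilon\ \ge\ \theta\ \ge\ \theta_C+g-1\ \ge\ (r-\varepsilon)+(n-c-1)\ \ge\ r+c-\varepsilon.$$
Hence equality holds in (5) and in (9). This has three consequences:

- the entries of $u$ are algebraically independent, so $I=[m]$;
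- the entries of $\gamma$ and $w$ are jointly algebraically independent, and $\rho=1$;
- $\#C\le n-g+1=c+1<m$.

Thus $w\gamma_I^\top$ is a $(1,0)$-generic matrix of size $\#C\times m$, and its rearrangement $N^\top$ has rank one. Apply Lemma 3 in this size. Case (ii) is excluded, because the matrix is not square and has no zero entry. So $N=\Pi\,\gamma_Iw^\top\Pi'$ for permutation matrices $\Pi,\Pi'$.

The entries of $\gamma_Iw^\top$ are distinct, so $\varphi^{-1}$ acts on all $I\times C$ matrices by $W\mapsto\Pi W\Pi'$. It fixes $uv_C^\top$, so $u$ is an eigenvector of $\Pi$. The eigenspaces of $\Pi$ are defined over $\mathbb C$, while the entries of $u$ are algebraically independent. Hence $\Pi$ is the identity. The columns of $N$ are therefore non-zero multiples of $\gamma_I$. They are orthogonal to $u\in U$, so $\gamma^\top u=0$, a contradiction. ∎

Since $\gamma$ is a generic vector of $U'^\perp$ over $(X,u,v)$, Lemma 7 gives $u\in U'$. The subspace $U\cap U'$ is defined over $\mathbb C(X)$ and contains $u$, so it equals $U$ by Lemma 5. Both $U$ and $U'$ have dimension $r$. Hence $U'=U$, and Theorem 2 follows. ∎

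### 4.3 Proof of Theorem 3

Families (a) and (b) use column-wise permutations, and their analysis in §4.1 does not need $m\le n$. They give the upper bounds $m-r$ and $\lceil m/2\rceil$. Note that $\lceil m/2\rceil\le m-r$ when $r=1$.

For $r\ge2$, consider also the matrices whose first column is arbitrary and whose other columns have rank at most $r-1$. This irreducible family has dimension
$$m+(r-1)(m+n-r)=d_r-(n-r).$$
Exchanging the first two entries of the first column keeps the rank at most $r$. The function $f$ of §4.1 shows, as before, that the result is generically not a row permutation of the original.

For the lower bound, let $c$ be smaller than the asserted codimension, so that (1) holds. Let $X=[x_1\cdots x_n]$ be $(r,c)$-generic, and suppose that $Y=[\Pi_1x_1\cdots\Pi_nx_n]$ has rank at most $r$. We must show that $Y$ is a row permutation of $X$. The proofs of Lemma 1 and of (6) do not use $m\le n$, so both are available.

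We first show that the column space of $Y$ is $\Pi_jU$ for some $j$. If $r=1$, any $j$ with $x_j\ne0$ will do. If $r\ge2$, define $\gamma$ and $\Theta$ as in §4.2.4, with $\varphi=\pi$ and $\gamma$ generic over $X$. Here $\theta$ is the number of indices $j$ for which $\gamma$ is not orthogonal to $\Pi_jU$. By (6), $\theta\le r+c<n$, so $\gamma\perp\Pi_jU$ for some $j$. As $\gamma$ is generic, $\Pi_jU$ lies in the column space of $Y$, and the two spaces have the same dimension.

The $l$-th column of $\Pi_j^{-1}Y$ now lies in $U$ and is a rearrangement of $x_l$. If it is non-zero, it equals $x_l$ by Lemma 1 with $J=\{l\}$. If it is zero, so is $x_l$. Hence $Y=\Pi_jX$. The passage to irreducible components and to real matrices is as in §4.1. ∎

## Appendix A: Generic Points and Tangent Cones

The facts below are standard. See [11] for generic points, and [12], [13] for dimension and tangent cones.

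Fix an algebraically closed field $\Omega\supset\mathbb C$ of infinite transcendence degree. Let $a,b$ be finite lists of matrices, vectors or subspaces over $\Omega$. We write $\mathbb C(a)$ for the field generated by their entries, where a subspace contributes the ratios of its Plücker coordinates. The column space of a matrix $X$, for example, is defined over $\mathbb C(X)$.

**Definition A1.** We write $\operatorname{td}(a/b)$ for the transcendence degree of $\mathbb C(a,b)$ over $\mathbb C(b)$, and $\operatorname{td}(a)$ for that of $\mathbb C(a)$ over $\mathbb C$. The *locus of $a$ over $b$* is the smallest closed set that contains $a$ and is defined over the algebraic closure of $\mathbb C(b)$. We call $a$ a *generic point over $b$* of this set.

**Proposition A1.** *We have $\operatorname{td}(a,b)=\operatorname{td}(b)+\operatorname{td}(a/b)$. The locus of $a$ over $b$ is irreducible of dimension $\operatorname{td}(a/b)$. Every irreducible variety defined over the algebraic closure of $\mathbb C(b)$ has a generic point over $b$.*

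In particular, $\operatorname{td}(a/b)$ is at most the dimension of any variety that contains $a$ and is defined over $\mathbb C(b)$. We often apply this to the Grassmannian of $r$-dimensional subspaces of a $k$-dimensional space, which has dimension $r(k-r)$.

**Proposition A2.** *Let $\mathcal F$ be an irreducible subvariety of a vector space, and let $L$ be a linear subspace of codimension $k$. Every irreducible component of $\mathcal F\cap L$ has dimension at least $\dim\mathcal F-k$.*

**Proposition A3.** *The tangent cone of an irreducible variety at any point has the dimension of the variety. Tangent cones respect inclusions, and at a smooth point the tangent cone is the tangent space. The variety $\mathcal M_r$ is smooth at matrices of rank $r$. If $X'$ has rank $r-1$, then every $E$ in the tangent cone of $\mathcal M_r$ at $X'$ induces a map $\ker X'\to\operatorname{coker}X'$ of rank at most one.*

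To see the last statement, choose bases in which $X'$ is an identity block of size $r-1$ padded with zeros. Consider the $(r+1)\times(r+1)$ minors of $X'+E$ that contain this block. Their lowest-order terms in $E$ are the $2\times2$ minors of the complementary block of $E$.
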